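# Joint Routing, Channel Assignment, and Scheduling with Non-Orthogonal Channels: Overlap Gains Only a Constant Factor under Uniform Power in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—Partially overlapping bands and correlated spreading codes allow arbitrarily many channels in a fixed spectrum. We study how much throughput this can add to a multi-hop multi-radio network. To any symmetric matrix of channel overlaps we attach an effective number of channels $K^*$, which for spreading codes is at most the signal dimension. Our main result concerns physical interference in the plane, with uniform power, path loss exponent $\gamma>2$, and SINR threshold at least 1. Whatever the overlapping channels can carry, $\lfloor K^*\rfloor$ orthogonal channels can carry with the same radios, up to a factor depending only on $\gamma$. The factor is independent of topology, link lengths, traffic, and noise. This yields a randomized constant-factor approximation for joint multi-path routing, dynamic channel assignment, and scheduling whenever $\Omega(K^*)$ of the channels are known to be mutually orthogonal. Without such a condition, the problem is NP-hard to approximate within any constant. We also give a constant-factor approximation for pairwise interference between transmitters in the plane, when the interference range is any common non-increasing function of channel separation.

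**Index Terms**—Partially overlapping channels, physical interference, capacity region, approximation algorithms.

## 1 Introduction

How much traffic can a wireless network carry between given sources and destinations? With several channels and several radios per node, the answer depends on routing, channel assignment, and scheduling together. Al-Ayyoub and Gupta [1] call this the *JRCAS problem*, and design approximation algorithms for it under pairwise and physical interference. Their channels are orthogonal, and non-orthogonal channels are the first direction that they leave open.

Overlap changes the problem. Far more channels now fit in the same spectrum, and a scheduler can give strongly correlated channels to distant links and weakly correlated channels to nearby ones. One would like to know how much this freedom is worth, and how to use it.

Earlier work stops short of these questions in two ways. *Firstly*, the gain from overlap has been studied by simulation and for particular network models [4,16,21], or for a single receiver [19]. We know of no general bound for arbitrary multi-hop networks. *Secondly*, the usual tools for uniform power lose a factor that grows with the number of link-length classes [1,6] or with the logarithm of the network size [20], even for orthogonal channels. They cannot tell whether the gain is bounded.

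Let $M(k,k')\in[0,1]$ be the fraction of the power sent on channel $k'$ that is heard on channel $k$. We define the *effective number of channels* as

$$K^*=\Big(\min_{\pi}\ \pi^{T}M\pi\Big)^{-1},$$

where $\pi$ ranges over probability distributions on the channels. All our results for physical interference assume nodes in the plane, uniform power, $\gamma>2$, an SINR threshold of at least 1, and symmetric $M$. Our contributions are:

- **The gain from overlap is bounded (Section 4).** For every $M$, the capacity region lies within a constant multiple of the capacity region with $\lfloor K^*\rfloor$ orthogonal channels. The constant depends only on $\gamma$. This is our main result. It fails for non-geometric path gains.
- **Approximation under physical interference (Section 5).** Given $K'$ mutually orthogonal channels among the available ones, we obtain an $O(K^*/K')$-approximation for JRCAS, for all link lengths and noise levels. For positive semidefinite $M$ we also obtain an $O(g\rho)$-approximation. Here $g$ is the number of length classes and $\rho$ is the SINR threshold adjusted for noise. The dependence on each of $K^*$, $g$, and $\rho$ is essentially unavoidable.
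- **Approximation under pairwise interference (Section 3).** For the transmitter model in the plane, with any common non-increasing range profile, we obtain an absolute constant ratio. The same argument approximates the minimum span under Hale's frequency-distance constraints [7] within a constant.

## 2 Models, Problem Description, and Related Work

**Network Model.** Nodes are points in the plane, and $E$ is a set of directed links. Link $e$ has sender $s_e$, receiver $r_e$, length $d_e>0$, and the same capacity $\kappa(e)$ on each of the $K$ channels. Node $u$ has $I(u)\ge1$ interfaces, and $E(u)$ is the set of links incident on $u$. Running times may be polynomial in $K$.

**Time Slots.** A *transmission* is a pair $(e,k)$ of a link and a channel. A *valid slot* is a set of transmissions that obeys the interference model and has at most $I(u)$ transmissions incident on each node $u$. Channel assignment is dynamic. A *schedule* shares time among valid slots, and the *utilization* $\alpha(e)$ is the average number of transmissions on $e$. Every schedule satisfies

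$$\sum_{e\in E(u)}\alpha(e)\le I(u)\qquad\forall u. \tag{1}$$

**Interference Models.** In the *pairwise* model we are given ranges $\sigma_1\ge\dots\ge\sigma_J>0$, with $J\le K$. Two transmissions whose senders are at distance less than $\sigma_t$ must use channels whose numbers differ by at least $t$.

In the *physical* model we are given a symmetric matrix $M$ with entries in $[0,1]$ and unit diagonal. We are also given a power $P$, noise $N\ge0$, a threshold $\beta\ge1$, and a fixed exponent $\gamma>2$. Each transmission $(e,k)$ in a slot must satisfy

$$P d_e^{-\gamma}\ \ge\ \beta\Big(N+\sum_{(f,k')\ne(e,k)}M(k,k')\,P\,|s_f-r_e|^{-\gamma}\Big), \tag{2}$$

where $0\cdot\infty=0$. Every link is assumed to work in isolation. The *capacity region* $\Lambda(M)$ is the set of utilization vectors of schedules. We write $\Lambda_{K'}$ for the region with $K'$ orthogonal channels and the same interfaces. Constants hidden by $O(\cdot)$ depend only on $\gamma$.

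Always $1\le K^*\le K$, and at most $K^*$ channels can be mutually orthogonal. Two examples show the meaning of $K^*$. In both, $M$ is positive semidefinite.

- *Spreading codes.* Let $M(k,k')=|\langle\phi_k,\phi_{k'}\rangle|^2$ for unit vectors $\phi_k\in\mathbb C^D$. Then $\pi^TM\pi=\operatorname{tr}\big((\sum_k\pi_k\phi_k\phi_k^*)^2\big)\ge1/D$, so $K^*\le D$. This is Welch's bound [22].
- *Overlapping bands.* Let the channels be intervals of width $w$ in a band of width $W$, and let $M$ be their fractional overlap. Cauchy–Schwarz gives $K^*\le W/w$.

**JRCAS Problem.** Given source-destination pairs, we must find a schedule and multi-path flows of rates $F_i$, with total flow at most $\kappa(e)\alpha(e)$ on each link. The goal is to maximize $\sum_iF_i$ subject to $F_i\ge\psi F_j$ for a given $\psi\in[0,1]$. We call these linear conditions the *flow constraints*. They are preserved when flows and utilizations are scaled together.

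**Related Work.** Kumar et al. [13] introduced the method of solving a relaxation, scaling it down, and scheduling the result. It is extended in [1] to multiple orthogonal channels and, using the length classes of [6], to physical interference. Logarithmic ratios for physical interference appear in [3,20]. With power control, ratios doubly logarithmic in the length ratio appear in [10].

Mishra et al. [16] modeled partial overlap and reported throughput gains from it. Feng and Yang [4] asked how large such gains can be, and Mohsenian-Rad and Wong [17] gave a mixed-integer formulation. For spreading codes, Viswanath et al. [19] determined the number of users that one receiver can support. Weber et al. [21] compared direct-sequence spreading with frequency hopping in Poisson networks. For frequency-distance constraints [7], Fiala et al. [5] gave labeling algorithms on disk graphs whose ratios depend on the constraints.

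**Other Works.** The quadratic program defining $K^*$ is that of Motzkin and Straus [18]. Our time windows are an analogue of Mirsky's partition of a poset by height [15]. The nearest-sender argument in Lemma 3 is standard [8,12]. The relaxation in Section 5 is of the Lovász type [14], and semidefinite programming was applied to SINR capacity in [9]. The splitting step in Section 3 is a variant of Alon's strong coloring [2].

## 3 JRCAS Problem with Pairwise Interference

Each of our algorithms samples one valid slot. The following observation turns a sampler into a schedule.

**Lemma 1:** Let $C\ge1$. Suppose we can sample, in expected polynomial time, a valid slot in which each link with $\alpha(e)\ge1/|E|$ has at least $\alpha(e)/C$ transmissions in expectation. Then, with high probability and in time polynomial in the input and $C$, we can find a schedule with utilizations at least $\alpha/(4C)$.

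*Proof:* Draw polynomially many independent slots. A link occurs at most $K$ times per slot, so by Hoeffding's inequality each such link gets at least half its expectation. Append equally many slots in which the links take turns alone. These serve the remaining links. ∎

**LP Formulation.** Let $\mathcal G_t$ be the dyadic grid whose cells have side in $(\sigma_t/4,\sigma_t/2]$. Transmissions whose senders share a cell of $\mathcal G_t$ need channels at least $t$ apart. Hence every schedule satisfies

$$\sum_{e:\ s_e\in X}\alpha(e)\le 2K/t\qquad\forall t,\ \forall X\in\mathcal G_t. \tag{3}$$

We maximize $\sum_iF_i$ subject to the flow constraints, (1), and (3). The grids are nested, so we can fix an order of the senders in which every cell is contiguous.

**Assigning Channels.** We use the local lemma for permutations of Harris and Srinivasan [11]. Consider independent uniform permutations, and bad events that each prescribe some of their values. Two events are *neighbors* if they involve the same domain element or the same range element of one permutation. Suppose each event has probability at most $p$ and at most $d$ neighbors, with $\mathrm e\,p(d+1)\le1$. Then permutations avoiding all bad events can be found in expected polynomial time.

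**Lemma 2:** Let $D\ge1$. Suppose a multiset of points has at most $1+D/t$ points in each cell of each $\mathcal G_t$, and no two points require a separation above $D$. Then channels from a range of length $O(D)$ that meet all separations can be assigned in expected polynomial time.

*Proof:* Let $\Delta=1458$ and $b=40\Delta$, and let $L$ be the least integer with $b^L\ge b^2D$. All points start in one block of $b^L$ channels.

In stage $j=L-1,\dots,0$, we split each block into $b$ sub-blocks of length $b^j$. We list the points of the block in the fixed order and cut the list into groups of $b$, padding the last group with dummies. Each group is then mapped bijectively to the sub-blocks.

If a cell has $n$ points in a block, it has at most $n/b+2$ in each sub-block. So at the start of stage $j$, a cell of $\mathcal G_t$ has at most $(1+D/t)\,b^{j+1-L}+4$ points in each block.

Stage $j$ handles the pairs whose required separation lies in $(b^{j-1},b^j]$. It suffices to put them in sub-blocks that are neither equal nor adjacent. Only pairs currently in equal or adjacent blocks need attention.

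For $t=\lfloor b^{j-1}\rfloor+1$, the partners of a point lie in 81 cells of $\mathcal G_t$. Each of these cells has at most $5+Db^{2-L}\le6$ points per block. So a point has at most $3\cdot81\cdot6=\Delta$ partners needing attention.

Take one bad event for each such pair and each choice of equal or adjacent sub-blocks. It has probability at most $1/(b(b-1))$. Each domain or range element is involved in at most $3\Delta b$ events, so $d\le12\Delta b$, and the local lemma applies. ∎

An optimal span satisfies both hypotheses on $D$. Choosing the least admissible $D$ therefore approximates the minimum span within a constant.

**Near-Optimal Link Schedule.** We sample a slot from the LP solution as follows.

- Lay segments of length $\alpha(e)/8$ along a line, in the fixed order of senders. Pick an independent uniform point in each unit interval. Each point that falls in a segment gives a copy of its link.
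- Delete a copy if, at either of its endpoints $u$, there are at least $I(u)$ other copies.
- Assign channels by Lemma 2 with $D=2K$. Cut the resulting range into $O(1)$ intervals of $K$ channels, and output the copies in a random one.

**Theorem 1:** The above algorithm is a randomized polynomial-time $O(1)$-approximation for JRCAS in the pairwise model of Section 2. The constant is absolute.

*Proof:* A cell is contiguous on the line, so by (3) it gets at most $K/(4t)+2\le1+2K/t$ copies. Thus Lemma 2 applies. By (1), independence, and Markov's inequality, a copy is deleted with probability at most $1/4$. Each link therefore has $\Omega(\alpha(e))$ transmissions in expectation, and Lemma 1 applies. ∎

## 4 Capacity with Physical Interference

**Overview of General Approach.** We want to spread a valid slot of the overlapping system over $O(K^*)$ slots of a single channel. A uniformly random split does not work. A long link may be surrounded by arbitrarily many short links, which are harmless only because their channels are orthogonal to its own. Those links must be concentrated in a small part of the time, and this pattern can repeat at every length scale.

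We therefore give each link a *time window*, determined by a concave function of the interference around it. We then show that independent random access inside the windows succeeds.

### 4.1 Weights and Certificates

Define the *radius* $R_e\ge d_e$ by $R_e^{-\gamma}=d_e^{-\gamma}/\beta-N/P$. Then (2) reads

$$\sum_{(f,k')\ne(e,k)}M(k,k')\Big(\frac{R_e}{|s_f-r_e|}\Big)^{\gamma}\le1. \tag{4}$$

If $R_e$ would be infinite, we replace it by a number larger than the diameter of the network. Then (2) still implies (4), and the two remain equivalent on a single channel.

**Definition 1:** (Items; Weights.) An *item* is a copy of a link. For an item $p$ and a point $x$, let

$$a_p(x)=\Big(\frac{R_p}{R_p+|x-s_p|}\Big)^{\gamma}.$$

Write $a_p(q)=a_p(s_q)$ and $a_p(Z)=\sum_{q\in Z}a_p(q)$. A set $S$ of items is *separated* if $a_p(S\setminus\{p\})\le4^{-\gamma}$ for all $p\in S$. □

Since $|s_q-r_p|\le|s_q-s_p|+R_p$, we have

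$$a_p(q)\le (R_p/|s_q-r_p|)^\gamma. \tag{5}$$

In a separated set, $|s_p-s_q|\ge3\max(R_p,R_q)$. Hence its links are node-disjoint, and $|s_q-r_p|\ge(R_p+|s_q-s_p|)/2$. So a separated set is a valid slot on a single channel.

**Definition 2:** (Profiles; Certificates.) Let finitely many items have masses $\mu_p>0$. For a nonnegative vector $y$ indexed by items, let $\|y\|$ be the sum of its entries. The *profile* of $p$ is the vector $A_p$ with $A_p(q)=a_p(q)\mu_q$. A *certificate* is a symmetric matrix $H$ with nonnegative entries such that

$$(HA_p)(p)\le3\quad\forall p,\qquad\qquad y^THy\ge\|y\|^2\quad\forall y\ge0. \tag{6}$$

□

### 4.2 Scheduling Algorithm Based on Time Windows

Fix a certificate $H$. Below, $\varepsilon,\delta,\theta$ are small positive constants depending only on $\gamma$, chosen later in that order. For a vector $w\ge0$, let

$$\Psi(w)=\sup\ \mathbf E\big[\|X\|-\varepsilon X^THX\big],$$

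where the supremum is over finitely supported random vectors $X\ge0$ with $\mathbf EX\le w$.

The function $\Psi$ is nondecreasing. It is concave, since random vectors can be mixed. By (6), $0\le\Psi\le1/(4\varepsilon)$. Replacing $X$ by $X+y$ gives

$$\Psi(w+y)\ge\Psi(w)+\|y\|-\varepsilon\,y^TH(2w+y)\qquad\forall y\ge0. \tag{7}$$

The *window* of $p$ is the interval from $\mathrm{lo}(p)=\Psi(A_p)$ to $\mathrm{hi}(p)=\Psi(2A_p)$. Its length is $\ell_p$, and its *core* is its middle third.

Apply (7) with $w=A_p$ and with $y$ equal to $\mu_p$ at $p$ and zero elsewhere. Since $y\le A_p$, we get $\ell_p\ge\mu_p(1-9\varepsilon)\ge\mu_p/2$, provided that $\varepsilon\le1/18$.

Order the items by nondecreasing radius, breaking ties arbitrarily, and denote this order by $\prec$. The algorithm is:

- Pick $\tau$ uniformly from $[0,1/(4\varepsilon)]$.
- Independently *activate* each item $p$ whose core contains $\tau$, with probability $\theta\mu_p/\ell_p$.
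- Output the set $S$ of active items $p$ for which the active items $q\prec p$ have $\sum_q a_p(q)\le\delta$.

**Theorem 2:** For any masses that have a certificate, the output $S$ is separated, and $\mu_p/C_0\le\Pr[p\in S]\le\mu_p/4$ for every $p$. Here $C_0$ depends only on $\gamma$.

### 4.3 Proof of Theorem 2

Call a set $Z$ *light* if $a_z(\{q\in Z:q\prec z\})\le1$ for every $z\in Z$. Subsets of light sets are light. For $j\ge0$, *ring $j$* around $p$ consists of the items $q$ with

$$2^jR_p\le R_p+|s_q-s_p|<2^{j+1}R_p.$$

On this ring, $2^{-(j+1)\gamma}<a_p(q)\le2^{-j\gamma}$.

**Interference Is Nearly Transitive.** The first lemma says that whatever disturbs the links that disturb $p$ also disturbs $p$.

**Lemma 3:** There is a constant $C_1\ge1$, depending only on $\gamma$, with the following property. Let $Z$ be a set of items $z\preceq p$ whose intersection with each ring around $p$ is light. Then some $Z'\subseteq Z$ has $m:=a_p(Z')\ge2^{-\gamma-1}a_p(Z)$ and

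$$\sum_{z\in Z'}a_p(z)\,A_z\le(C_1+m/4)\,A_p. \tag{8}$$

*Proof:* Let $Z_j$ be the part of $Z$ in ring $j$. If $q\prec z$, then $a_q(z)\le a_z(q)$. So the sum of $a_z(q)$ over ordered pairs of distinct items of $Z_j$ is at most $2|Z_j|$. Let $Z_j'$ consist of those $q\in Z_j$ with $\sum_{z\in Z_j\setminus\{q\}}a_z(q)\le4$. It contains at least half of $Z_j$.

For any point $x$, let $q\in Z_j'$ have the sender nearest to $x$. Then $|s_q-s_z|\le2|x-s_z|$ for all $z\in Z_j'$. Hence

$$\sum_{z\in Z_j'}a_z(x)\le2^\gamma\sum_{z\in Z'_j}a_z(q)\le5\cdot2^\gamma. \tag{9}$$

Put $Z'=\bigcup_jZ_j'$. Weights within a ring differ by a factor of at most $2^\gamma$, which gives the bound on $m$.

For (8), it suffices to bound $\sum_{z\in Z'}a_p(z)a_z(x)$ by $(C_1+m/4)a_p(x)$ at every point $x$. Let $D=R_p+|x-s_p|$.

First consider the items with $R_p+|s_z-s_p|\ge D/2$. They have $a_p(z)\le2^\gamma a_p(x)$, so the first ring $j_0$ containing one of them satisfies $2^{-j_0\gamma}\le4^\gamma a_p(x)$. By (9), they contribute at most $\sum_{j\ge j_0}2^{-j\gamma}\cdot5\cdot2^\gamma=O(a_p(x))$.

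Every other item has $|x-s_z|>D/2$, and so $a_z(x)\le(2R_z/R_p)^\gamma a_p(x)$. Those with $R_z\le R_p/4$ therefore contribute at most $(m/4)a_p(x)$.

It remains to count the items with $R_z>R_p/4$. A square of side $R_p/4$ contains the senders of at most $1+3^\gamma$ such items of a light set, because the last of them gives weight at least $3^{-\gamma}$ to each of the others. So ring $j$ has $O(4^j)$ such items. Since $R_z\le R_p$ and $\gamma>2$, they contribute $\sum_jO(4^j2^{-j\gamma})\,a_p(x)=O(a_p(x))$. ∎

We now fix $B=2^{2\gamma+1}C_1$ and $\varepsilon=1/(144B)$.

**Short Intervals Hold Little Mass.** The next lemma is the central step.

**Lemma 4:** If the windows of all items of $Q$ lie in an interval $[t_0,t_0+h]$, then $Q$ has a light subset $Z$ with $|Z|\ge\mu(Q)/(48Bh)$.

*Proof:* Assume that $Q$ is nonempty. Scan it in the order $\prec$, adding an item to $Z$ whenever $Z$ stays light. Then every $p\in Q$ has $a_p(\{z\in Z:z\preceq p\})\ge1$. (If $p\in Z$, this holds because $a_p(p)=1$.)

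Apply Lemma 3 to this set, and put $\nu_p(z)=a_p(z)/m$ on the resulting subset. Then $\nu_p$ is a probability distribution on $Z$. Since $m\ge2^{-\gamma-1}$,

$$\nu_p(z)\le2^{\gamma+1}a_p(z),\qquad\sum_z\nu_p(z)A_z\le BA_p. \tag{10}$$

For $z\in Z$, define a vector $y_z$ supported on $Q$ by $y_z(q)=\mu_q\nu_q(z)$, and let $n_z=\|y_z\|$. Thus $\sum_zn_z=\mu(Q)$. Let $y_{z,p}$ be the restriction of $y_z$ to the items $q$ with $|s_q-s_z|\le|s_p-s_z|$.

For such $q$ we have $|s_q-s_p|\le2|s_z-s_p|$, so $\nu_p(z)\le2^{2\gamma+1}a_p(q)\le Ba_p(q)$. Summing over $z$ and using $\sum_z\nu_q(z)=1$, we obtain

$$\sum_z\nu_p(z)\,y_{z,p}\le BA_p. \tag{11}$$

We next bound the quadratic term of (7). By (10) and (6),

$$\sum_zy_z^THA_z=\sum_{p\in Q}\mu_p\Big(H\sum_z\nu_p(z)A_z\Big)(p)\le3B\mu(Q).$$

By the symmetry of $H$, followed by (11) and (6),

$$\sum_zy_z^THy_z\le2\sum_z\sum_{p\in Q}y_z(p)\,(Hy_{z,p})(p)\le6B\mu(Q).$$

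Call $z$ *good* if $y_z^TH(4A_z+y_z)\le36Bn_z$. The left sides sum to at most $18B\mu(Q)$, so $\sum_{z\text{ good}}n_z\ge\mu(Q)/2$.

For good $z$, (7) and $y_{z,p}\le y_z$ give

$$\Psi(2A_z+y_{z,p})\ge t_0+\|y_{z,p}\|-n_z/4.$$

For every other $z\in Z$, the left side is at least $\mathrm{hi}(z)\ge t_0$.

On the other hand, concavity, (10), and (11) give, for every $p\in Q$,

$$\sum_z\nu_p(z)\Psi(2A_z+y_{z,p})\le\Psi(3BA_p)\le\mathrm{hi}(p)+(3B-2)\ell_p\le t_0+3Bh.$$

The middle inequality is the concavity of $\lambda\mapsto\Psi(\lambda A_p)$. Subtract $t_0$, multiply by $\mu_p$, and sum over $p$:

$$\sum_{z\text{ good}}\Big(\sum_{p\in Q}y_z(p)\|y_{z,p}\|-\frac{n_z^2}{4}\Big)\le3Bh\,\mu(Q).$$

Of any two senders, one is at least as close to $s_z$ as the other. So the inner sum is at least $n_z^2/2$. By Cauchy–Schwarz,

$$\frac{\mu(Q)^2}{16|Z|}\le\frac14\sum_{z\text{ good}}n_z^2\le3Bh\,\mu(Q).$$

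This proves the lemma. ∎

**Bounding the Interference Inside a Window.** Fix an item $p$. For $i\ge0$, let $Q_i$ be the set of items $q\prec p$ whose cores meet the core of $p$ and which satisfy $2^i\ell_p\le\max(\ell_p,\ell_q)<2^{i+1}\ell_p$.

**Lemma 5:** For every $i$, $\sum_{q\in Q_i}A_p(q)=O(\ell_p)$.

*Proof:* Assume that $Q_i$ is nonempty, and let $h=2^i\ell_p$. The windows of $Q_i$ lie in an interval of length $5h$. Since the cores meet, each $q\in Q_i$ satisfies

$$\mathrm{hi}(q)-\mathrm{lo}(p)\ge(\ell_p+\ell_q)/3\ge h/3. \tag{12}$$

Apply Lemma 4 to the part of $Q_i$ in each ring around $p$. Then apply Lemma 3 to the union of the resulting light sets. We get $Z'\subseteq Q_i$ satisfying (8), with

$$m=a_p(Z')\ge\frac{2^{-2\gamma-1}}{240Bh}\sum_{q\in Q_i}A_p(q). \tag{13}$$

Suppose that $m\ge4C_1$. Then (8) gives $\sum_{z\in Z'}(a_p(z)/m)\,2A_z\le A_p$. By concavity, $\mathrm{lo}(p)$ is at least a weighted average of the values $\mathrm{hi}(z)$. This contradicts (12), so $m<4C_1$.

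Now put $\omega_z=a_p(z)/(4C_1)$ for $z\in Z'$. These weights sum to less than 1, and (8) gives

$$\sum_z\omega_z\,2A_z+\Big(1-\sum_z\omega_z\Big)A_p\le2A_p.$$

Concavity and (12) yield

$$\ell_p\ge\sum_z\omega_z\big(\mathrm{hi}(z)-\mathrm{lo}(p)\big)\ge\frac{mh}{12C_1}.$$

Combining this with (13) proves the lemma. ∎

*Proof of Theorem 2:* Let $\lambda=\delta^{-1/\gamma}-1$. Any $q\prec q'$ in $S$ have senders at distance at least $\lambda R_{q'}$. So $p\in S$ and the items of $S$ after it have senders pairwise at least $\lambda R_p$ apart. By packing in the plane, these later items have total weight $\sum_{j\ge0}O(4^j)(2^j\lambda)^{-\gamma}=O(\lambda^{-\gamma})$ at $p$. The earlier items have total weight at most $\delta$. We fix $\delta$ so small that $S$ is always separated.

Take $\theta\le1/2$, so that the activation probabilities are at most 1. Item $p$ is active with probability exactly $4\varepsilon\theta\mu_p/3\le\mu_p/4$.

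Given that $p$ is active, $\tau$ is uniform on its core. Another item $q$ whose core meets that of $p$ is then active with probability at most

$$\frac{\theta\mu_q}{\ell_q}\cdot\frac{\min(\ell_p,\ell_q)}{\ell_p}=\frac{\theta\mu_q}{\max(\ell_p,\ell_q)}.$$

By Lemma 5, the expected weight at $p$ of the earlier active items is at most

$$\theta\sum_{i\ge0}\frac{O(\ell_p)}{2^i\ell_p}=O(\theta).$$

Fix $\theta$ so that this is at most $\delta/2$. By Markov's inequality, an active item is output with probability at least $1/2$. Thus $C_0=3/(2\varepsilon\theta)$ suffices. ∎

### 4.4 Replacing Overlapping Channels by Orthogonal Ones

**Using Several Channels.** Suppose that masses $\mu$ have a certificate, and that the items incident on each node $u$ have total mass at most $I(u)/K'$. Run the window algorithm independently on each of $K'$ orthogonal channels. Delete a transmission if, at either of its endpoints $u$, there are at least $I(u)$ transmissions on other channels.

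The result is a valid slot, since the links on each channel are node-disjoint. The expected number of transmissions at $u$ on other channels is at most $I(u)/4$. So each transmission survives with probability at least $1/2$, and item $p$ has at least $K'\mu_p/(2C_0)$ transmissions in expectation.

**Theorem 3:** Consider any network in the physical model of Section 2 (plane, uniform power, $\gamma>2$, $\beta\ge1$, any noise), and any symmetric overlap matrix $M$. For every integer $1\le K'\le K^*$,

$$\Lambda(M)\subseteq 2C_0\,\frac{K^*}{K'}\,\Lambda_{K'}.$$

In particular, $\Lambda(M)\subseteq4C_0\,\Lambda_{\lfloor K^*\rfloor}$, where $C_0$ depends only on $\gamma$.

*Proof:* The region $\Lambda_{K'}$ is convex and closed downwards, so it suffices to treat one valid slot. Make each transmission $p$ of the slot an item, and let $k_p$ be its channel. Put

$$\mu_p=1/K^*,\qquad H(p,q)=K^*M(k_p,k_q).$$

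By (4) and (5), $(HA_p)(p)\le2$. By the definition of $K^*$, $y^THy\ge\|y\|^2$ for all $y\ge0$. So $H$ is a certificate.

The mass at node $u$ is at most $I(u)/K^*\le I(u)/K'$. The above construction therefore gives each item at least $K'/(2C_0K^*)$ transmissions in expectation. ∎

Thus no family of spreading codes in dimension $D$, however large and however assigned, beats $D$ orthogonal channels by more than a constant factor in this model.

**Generalizations.** Theorem 3 compares link utilizations, so it also applies to single-path routing and to fixed routes. Its proof uses the radii only through (4) and $R_e\ge d_e$. So the noise and the threshold $\beta\ge1$ may differ from link to link.

**Geometry Is Needed.** Take a triangle-free graph on $n$ vertices, with at least one edge and with independence number $o(n)$. Create one link and one channel per vertex, with node-disjoint links and one interface per node. Let the path gain between two links be huge if their vertices are adjacent, and zero otherwise. Let $M$ be 0 on adjacent pairs and 1 elsewhere.

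Then $K^*=2$, since $\min_\pi\pi^TM\pi$ is the reciprocal of the clique number [18]. All $n$ links can transmit together on their own channels, but two orthogonal channels support only $o(n)$ of them.

## 5 JRCAS Problem with Physical Interference

**Convex Formulation.** For an integer $K'\le K^*$, write $\mu_e=\alpha(e)/K'$. We maximize $\sum_iF_i$ subject to the flow constraints, (1), and the existence of a symmetric matrix $Y$ indexed by links with

$$Y\ge0\ \text{entrywise},\qquad Y\succeq\mu\mu^T,\qquad\sum_fa_e(f)\,Y(e,f)\le2\mu_e\quad\forall e. \tag{14}$$

This is a semidefinite program. Every $\alpha\in\Lambda_{K'}$ satisfies (14). To see this, let $Y(e,f)$ be the probability that both links are active in a random slot on a random channel, and use (4) and (5). By Theorem 3, the value of the program is therefore $\Omega(K'/K^*)$ times the optimal throughput with overlap matrix $M$.

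### 5.1 Approximation Algorithm Based on Time Windows

Suppose we are given $K'$ mutually orthogonal channels among the $K$. Solve the program, and take as items the links with $\alpha(e)\ge1/|E|$. Put $H(e,f)=Y(e,f)/(\mu_e\mu_f)$. By (14), $H$ is a certificate and is positive semidefinite.

By Jensen's inequality, $X$ may then be taken deterministic in the definition of $\Psi$. So each endpoint of a window is the value of a convex quadratic program. We sample slots as in Section 4.4 and apply Lemma 1.

**Theorem 4:** In the physical model of Section 2, given $K'$ mutually orthogonal channels, the above is a randomized polynomial-time $O(K^*/K')$-approximation for JRCAS. The ratio is independent of link lengths, noise, and $\beta\ge1$.

*Proof:* The schedule achieves a constant fraction of the value of the program, which gives the ratio.

Solving the convex programs only to exponentially small error is harmless, because all masses are at least $1/(K|E|)$. Adding tiny multiples of the identity and all-ones matrices to $Y$ restores the first two conditions of (14). The gap between 2 in (14) and 3 in (6) absorbs the change. Also, $\ell_p\ge\mu_p/2$, so we can estimate $\ell_p$ within a factor of 2 and find a subinterval covering half of each core. Using these in the window algorithm changes only constants. ∎

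The ratio is constant for a family of codes that contains an orthonormal basis. It is also constant for overlapping bands among which $\Omega(W/w)$ are disjoint.

### 5.2 Approximation Algorithm Based on Length Classes

There may be no two orthogonal channels. For this case, let $g$ be the number of nonempty length classes $[2^j,2^{j+1})$, and assume that

$$\rho=\max_e\frac{\beta}{1-\beta Nd_e^\gamma/P}$$

is finite. Then $(R_e/d_e)^\gamma\le\rho$ for all $e$. Let $\pi$ attain the minimum defining $K^*$, and solve the program with $K'=\lfloor K^*\rfloor$. We sample a slot as follows.

- Pick a random nonempty class $[d,2d)$. Mark each cell of a grid of side $d/8$ as *loud* or *quiet* by a fair coin.
- Call a link of the class *eligible* if its sender's cell is loud, and its receiver's cell and the eight surrounding cells are quiet.
- Give each eligible link an independent Poisson number of transmissions with mean $\eta\alpha(e)$, where $\eta$ is a small constant multiple of $1/\rho$. Draw their channels independently from $\pi$.
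- Delete a transmission if the left side of (4) exceeds $1/2$, or if one of its endpoints $u$ has at least $I(u)$ other transmissions.

**Theorem 5:** In the physical model of Section 2, $\Lambda_{\lfloor K^*\rfloor}\subseteq O(g\rho)\,\Lambda(M)$ for every $M$. If $M$ is positive semidefinite, JRCAS has a randomized polynomial-time $O(g\rho)$-approximation.

*Proof:* Let $Z$ be the set of links of the class whose senders lie in a given square of side $d$. Then $a_e(f)\ge3^{-\gamma}$ for $e,f\in Z$. By (14),

$$\mu(Z)^2\le\sum_{e,f\in Z}Y(e,f)\le2\cdot3^\gamma\mu(Z),$$

so $\alpha(Z)=O(K^*)$.

A link of the class is eligible with probability $2^{-10}$. Every eligible sender is at distance at least $d/8$ from every eligible receiver.

Fix the marks and condition on one transmission. The others are still Poisson with the same means, and the expected overlap with each is $\pi^TM\pi=1/K^*$. Summing over squares, the expected left side of (4) is $O(\eta\rho)$. The expected number of other transmissions at an endpoint $u$ is at most $\eta I(u)$.

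For a suitable $\eta=\Theta(1/\rho)$, the transmission thus survives with probability at least $1/2$. Repeated pairs $(e,k)$ are always deleted. So the slot is valid, and link $e$ has $\Omega(\alpha(e)/(g\rho))$ transmissions in expectation. This holds for every $\alpha$ satisfying (1) and (14), which proves the inclusion.

For positive semidefinite $M$, $\pi$ is found by convex quadratic programming. If $g\rho\le K$, apply Lemma 1. Otherwise, use Theorem 4 with $K'=1$. ∎

When $g$ and $\rho$ are bounded, Theorems 3 and 5 show that the capacity region depends on $M$ only through $K^*$, up to a constant factor.

### 5.3 Hardness of Approximation

**Theorem 6:** Fix $\xi\in(0,1)$. Even for positive semidefinite $M$ and $\beta=2$, JRCAS in the physical model is NP-hard to approximate within each of the following factors:

1. $(K^*)^{1-\xi}$;
2. $g^{1-\xi}$, with zero noise;
3. $\rho^{1-\xi}$, with a single link.

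*Proof:* For every $\xi>0$, the independence number of a $K$-vertex graph is NP-hard to approximate within $K^{1-\xi}$ [23]. Given such a graph, create one channel per vertex. Let $M$ be $1/K$ on adjacent pairs and 0 on other distinct pairs. It is diagonally dominant, hence positive semidefinite.

For the first two claims, take one receiver with $K$ interfaces, and single-interface senders at distances $K,K^2,\dots,K^K$ from it. Each sender has a unit-capacity link to the receiver and forms a source-destination pair with it. Let $N=\psi=0$.

If two transmissions use equal or adjacent channels, the nearer sender contributes at least $2K^{\gamma-1}>1$ to (4) for the farther one. Otherwise they do not interact. So the optimal throughput equals the independence number, while $g=K$ and $K^*\le K$.

For the third claim, take one unit-capacity link with $K$ interfaces at each end, and choose $N$ so that $\rho=2K$. Again, two transmissions conflict exactly when their channels are equal or adjacent. ∎

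## 6 Conclusions

Under uniform-power physical interference in the plane, overlapping channels offer at most a constant factor more than $\lfloor K^*\rfloor$ orthogonal ones. The proof turns the overlap pattern into one time window per link. It also gives a constant-factor JRCAS algorithm when enough orthogonal channels are known.

Our constants are large, and the results say nothing against the moderate gains reported in practice. They also assume that receivers treat interference as noise. It remains open whether the gain is bounded under arbitrary power control. It is also open whether a constant approximation ratio holds for all link lengths when the overlap is an arbitrary decreasing function of channel separation.
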